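\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}[1]{\mathbf{1}\{#1\}}
\newcommand{\bg}{\mathrm{bg}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\cG}{\check{G}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Two-Sided Bounds on the Age of Information\\ of a Renewal Stream in a Shared FCFS Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Age of Information (AoI) of a tagged stream, with i.i.d.\ inter-generation times and i.i.d.\ service times, that shares a stable first-come first-served queue with independent background traffic. For Poisson background traffic, Inoue and Mandjes showed that the AoI is stochastically smaller than the independent sum of the system delay and the residual inter-generation time. We first extend this bound to every stationary background stream with a deterministic long-run load, and we bound its error. In total variation, the error is at most the load of the tagged stream times the Gini index of the inter-generation times. In the mean, it is at most $s_G^2$ mean service times, where $s_G$ is their coefficient of variation. Neither estimate depends on the background, and neither constant can be lowered. Second, for Poisson background traffic and finite second moments, we give a closed-form upper bound on the mean AoI that improves on the earlier ones. At every stable load, its error is at most one mean service time if the inter-generation times are new better than used in expectation (NBUE), and at most half of that if they are constant. We also give closed-form two-sided bounds for backgrounds made up of independent renewal streams with finite second moments, including periodic streams with random phases. Third, in the Poisson and NBUE case, we show that an explicit generation rate attains the lowest mean AoI over all rates to within one mean service time.
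\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a sensor that samples an information source and sends the samples, as packets, through a server to a remote monitor. The \emph{Age of Information} (AoI) is the time that has passed since the newest sample available at the monitor was taken \cite{Kaul2012,Yates2021}. The server usually carries other traffic as well, and one would like to know how this background traffic affects the AoI of the sensor's own, tagged, stream.

Inoue and Mandjes \cite{IM} studied this question in the first-come first-served (FCFS) GI+M/GI+GI/1 queue. In that model the tagged packets have i.i.d.\ inter-generation times $G$ with mean $1/\lambda$ and i.i.d.\ service times $H$. The background packets arrive as a Poisson process of rate $\lambda_{\bg}$ and have i.i.d.\ service times $H_{\bg}$. They proved that the stationary AoI $A$ satisfies \cite[Th.~8]{IM}
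\begin{equation}
D^-+\tG\leq_{\st}A\leq_{\st}D+\tG. \label{eq:IM-dist}
\end{equation}
Here $D$ is the system delay of a tagged packet, $D^-$ is its delay in the absence of all other tagged packets, $\tG$ is the residual inter-generation time, and the summands are independent. Write $\rho$ and $\rho_{\bg}$ for the loads of the two streams. For $G$ new better than used in expectation (NBUE), they deduced that \cite[Th.~9]{IM}
\begin{equation}
\frac{\lambda_{\bg}\E[H_{\bg}^2]}{2(1-\rho_{\bg})}
\leq \E[A]-\E[H]-\E[\tG]\leq
\frac{\lambda\E[H^2]+\lambda_{\bg}\E[H_{\bg}^2]}{2(1-\rho-\rho_{\bg})}. \label{eq:IM-mean}
\end{equation}
In their experiments the upper bound was accurate, and the rate minimizing it was nearly optimal. Their lower bounds cannot certify this, since they ignore the congestion that the tagged packets cause. Indeed, the gap in \eqref{eq:IM-mean} diverges as $\rho\uparrow1-\rho_{\bg}$. Their proofs also rely on the Poisson assumption, and other backgrounds, such as a few periodic streams with random phases, are left open in \cite[Sec.~VIII]{IM}.

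We make three contributions. Throughout, the queue is stable and $s_G$ denotes the coefficient of variation of $G$.
\begin{itemize}
\item[$\circ$] Our main result, Theorem~\ref{th:dist}, applies to any stationary background stream that is independent of the tagged stream and has a deterministic long-run load. It shows that \eqref{eq:IM-dist} remains true and bounds the error of the upper bound. The total variation distance between $A$ and $D+\tG$ is at most $\gamma_G\rho$, where $\gamma_G\leq1$ is the Gini index of $G$. If $s_G<\infty$, then also
\[
\E[D]+\E[\tG]-s_G^2\E[H]\leq\E[A]\leq\E[D]+\E[\tG].
\]
Both constants are best possible.

\item[$\circ$] For the GI+M/GI+GI/1 model with finite second moments, Theorem~\ref{th:mean} shows that $\E[H^2]$ in \eqref{eq:IM-mean} can be replaced by $\mathrm{Var}[H]+s_G^2\E[H]^2$, whether or not $G$ is NBUE. For NBUE $G$, the resulting bound is at most $\E[H]$ above the true value, at every load. Theorem~\ref{th:renewal} gives two-sided bounds for backgrounds that consist of independent renewal streams with finite second moments.

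\item[$\circ$] Theorem~\ref{th:rate} concerns the generation rate in the setting of Theorem~\ref{th:mean}, with the distribution of $\lambda G$ fixed. For NBUE $G$, an explicit rate is optimal to within $\E[H]$. For every $G$ with finite variance, the excess AoI of this rate and that of the rate proposed in \cite{IM} both tend to zero as $\rho_{\bg}\uparrow1$.
\end{itemize}

All three follow from one structural fact. As a function of the time since the previous tagged packet, the mean waiting time of a tagged packet has the same shape as in a single-source queue, whatever the background (Lemma~\ref{lem:T}).

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} describes the model. Section~\ref{sec:exact} contains the exact representations on which the analysis rests. The bounds are stated and proved in Section~\ref{sec:bounds}, and applied to the generation rate in Section~\ref{sec:rate}. Section~\ref{sec:num} compares them with the numerical results of \cite{IM}, and Section~\ref{sec:conc} concludes.

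\section{Literature overview}\label{sec:lit}

Exact results for multi-source FCFS queues mostly assume that all streams are Poisson \cite{Yates2019,Moltafet2020,Inoue2024}. This is also the setting in which the recent paper \cite{IMR} optimizes the generation rate online under unknown background traffic. The work closest to ours is \cite{IM}. Besides \eqref{eq:IM-dist} and \eqref{eq:IM-mean}, it gives the transform of the AoI and an algorithm for its mean. It builds on a workload decomposition of Hooke \cite{Hooke1972} and Ott \cite{Ott1984}, and on a stochastic monotonicity result of Ott, both for Poisson background traffic.

For the single-source GI/GI/1 queue, Inoue, Masuyama, Takine and Tanaka \cite[Th.~19]{Inoue2019} proved that
\begin{equation}
0\leq\E[D]+\E[\tG]-\E[A]\leq\E[D]\,\Pr(G<\E[G]). \label{eq:IMTT}
\end{equation}
Unless $G$ is constant, the right-hand side diverges in heavy traffic. Our estimate $s_G^2\E[H]$ stays bounded and is asymptotically exact there. Both \cite{Inoue2019} and \cite{IM} obtain a two-moment upper bound on $\E[A]$ by inserting Daley's bound \cite{Daley1977} on the mean delay. We compare with it in Remark~\ref{rem:compare}.

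Our treatment of the mean uses classical ideas. Marshall \cite{Marshall1968} expressed the GI/GI/1 mean waiting time through the moments of the idle period, and used ageing properties of $G$ to complement Kingman's upper bound \cite{Kingman1962} with lower bounds. For a periodic source without background traffic, Theorem~\ref{th:mean} reduces to these results. Hong and Scully \cite{HongScully} derive a related decomposition of the mean workload, and control it through bounds on the mean residual inter-arrival time. We also use Brumelle's formula \cite{Brumelle1971} and a moment inequality of Daley \cite{Daley1977}. Convexity of mean waiting times in the spacing of arrivals, which is part of Lemma~\ref{lem:T}, is a theme of the theory of multimodularity \cite{AGH2003}. To our knowledge, the error bounds of Theorem~\ref{th:dist} and the identity \eqref{eq:identity} behind Theorems~\ref{th:mean} and \ref{th:renewal} are new, also for a single source.

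\section{Model, notation, and preliminaries}\label{sec:model}

For a random variable $\xi$ we write $\overline F_\xi(x)=\Pr(\xi>x)$. If $\xi\geq0$, then $f_\xi^*(s)=\E[e^{-s\xi}]$ is its Laplace--Stieltjes transform (LST) and $s_\xi$ is its coefficient of variation. We write $\xi_1\leq_{\st}\xi_2$ if $\overline F_{\xi_1}\leq\overline F_{\xi_2}$ everywhere, and $=_{\st}$ for equality in distribution. Generic random variables that appear in one expression are independent, unless one is defined in terms of another. The notation follows \cite{IM}, with the service rate normalized to one.

\subsection{Sensor and Monitor}

Tagged packet $n\in\mathbb Z$ is generated at time $\alpha_n$, needs service time $H_n$, and reaches the monitor at time $\beta_n$. The inter-generation times $G_n=\alpha_n-\alpha_{n-1}$ and the service times $H_n$ form two independent i.i.d.\ sequences of non-negative random variables. Their means $\E[G]=1/\lambda$ and $\E[H]=h$ are finite and positive, and $\rho=\lambda h$. Packets generated simultaneously are served in the order of their indices. The AoI at time $t$ is
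\[
A(t)=t-\max\{\alpha_n:\beta_n\leq t\}.
\]

The residual version $\tG$ and the length-biased version $\cG$ of $G$ are defined by
\[
\E[f(\tG)]=\lambda\E\Bigl[\int_0^Gf(u)\,\dd u\Bigr],\qquad \E[f(\cG)]=\lambda\E[Gf(G)].
\]
We put $\sigma^2=1+s_G^2$, so that $\E[\tG]=\sigma^2/(2\lambda)$. Let $G'$ be an independent copy of $G$. The \emph{Gini index} of $G$ is
\[
\gamma_G=\lambda\E[(G-G')^+]\in[0,1].
\]
It is $0$ for constant $G$ and $1/2$ for exponential $G$. The essential infimum of $G$ is denoted by $g_{\min}$.

\subsection{Queueing Representation}

All packets join one FCFS queue with an infinite buffer. Let $X(s,t]$ and $X_{\bg}(s,t]$ be the tagged work and the background work that arrive in $(s,t]$. The following assumption is in force throughout.

\begin{assumption}\label{asm}
The arrival times and service times of the background packets form a time-stationary marked point process that is independent of the tagged stream and has finitely many arrivals in bounded intervals. With $\rho_{\bg}=\E[X_{\bg}(0,1]]$, we have $\rho+\rho_{\bg}<1$ and $X_{\bg}(-t,0]/t\to\rho_{\bg}$ almost surely (a.s.) as $t\to\infty$.
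\end{assumption}

The last condition holds for every ergodic background and for every finite superposition of stationary renewal streams. Batches, long-range dependence and an infinite mean workload are all allowed. We write
\[
c=1-\rho_{\bg},\qquad p=\rho/c\in(0,1),
\]
so that $p$ is the fraction of the remaining capacity that the tagged stream uses.

The stationary workload is given by Loynes' formula \cite[Ch.~2]{BB2003},
\[
V(t)=\sup_{u\geq0}\{X(t-u,t]+X_{\bg}(t-u,t]-u\},
\]
and for $s<t$ it satisfies
\begin{equation}
V(t)=V(s)+X(s,t]+X_{\bg}(s,t]-\int_s^t\id{V(u)>0}\,\dd u. \label{eq:balance}
\end{equation}

\subsection{Stationary Behavior}

We use the two standard versions of the tagged stream \cite[Ch.~1]{BB2003}. In the \emph{packet-stationary} version, $\alpha_0=0$ and all $G_n$ are i.i.d. The system delay $D$ is distributed as $\beta_0$ in this version. In the \emph{time-stationary} version, $G_0=_{\st}\cG$, the origin is uniformly distributed in $(\alpha_{-1},\alpha_0)$, and the other $G_n$ and all $H_n$ are unchanged. Both $\alpha_0$ and $-\alpha_{-1}$ are then distributed as $\tG$. We let $A$ and $V$ be distributed as $A(0)$ and $V(0)$ in this version.

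In an ergodic system, such as that of \cite{IM}, these are the long-run distributions along a sample path. For periodic streams with random phases, they include an average over the phases.

The following elementary lemma lets us avoid assuming that the workload has a finite mean.

\begin{lemma}\label{lem:zero}
If $\xi_1=_{\st}\xi_2$ are finite, possibly dependent, and $\E[(\xi_2-\xi_1)^+]<\infty$, then $\E[\xi_1-\xi_2]=0$.
\end{lemma}
\begin{proof}
For each $x$ we have $\Pr(\xi_2\leq x<\xi_1)-\Pr(\xi_1\leq x<\xi_2)=\overline F_{\xi_1}(x)-\overline F_{\xi_2}(x)=0$. Integrating the two probabilities over $x$ gives $\E[(\xi_1-\xi_2)^+]=\E[(\xi_2-\xi_1)^+]$.
\end{proof}

\section{Exact Formulas for the AoI Distribution}\label{sec:exact}

We study the waiting time of packet $0$ as a function of the preceding inter-generation time. To do so, we keep packet $0$ and the background in place, and move all earlier tagged packets together. Put
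\[
N(u)=\sum_{n\geq1}H_{-n}\,\id{\alpha_{-1}-\alpha_{-n}<u},\qquad u\in\mathbb R.
\]
This process is non-decreasing, vanishes for $u\leq0$, and does not involve $G_0$ or $H_0$. For $g\geq0$, define
\begin{equation}
W(g)=\sup_{u\geq0}\{N(u-g)+X_{\bg}(-u,0]-u\},\qquad
W(\infty)=\sup_{u\geq0}\{X_{\bg}(-u,0]-u\}. \label{eq:W}
\end{equation}
Thus $W(g)$ is the workload at time $0$ if packet $-1$ is generated at time $-g$ and later tagged packets are left out. Likewise, $W(\infty)$ is the workload of the background alone. From now on $G,G',\tG,\cG$ and $H$ are independent of the process $W(\cdot)$, and we set $D^-=W(\infty)+H$. The definitions give
\begin{equation}
D=_{\st}W(G)+H=_{\st}W(0),\qquad V=_{\st}W(\tG), \label{eq:DV}
\end{equation}
where $W(0)$ is read as the system delay of packet $-1$.

The next lemma is a form of the general formula of \cite{Inoue2019}; see also \cite[Remark~4]{IM}. The argument we give is used for periodic sources in \cite{Champati2018}.

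\begin{lemma}\label{lem:A}
For every bounded or non-negative Borel function $f$,
\begin{equation}
\E[f(A)]=\lambda\E\Bigl[\int_0^Gf(u+H+W(G))\,\dd u\Bigr]. \label{eq:A}
\end{equation}
\end{lemma}
\begin{proof}
Consider the time-stationary version and $x\geq0$. We have $A(x)\leq x$ if and only if some packet generated at or after time $0$ has been received by time $x$. Under FCFS this is the event $\{\beta_0\leq x\}$. Since $A(x)=_{\st}A$, it follows that $A=_{\st}\beta_0$. By Assumption~\ref{asm}, the background seen from $\alpha_0$ has its original law and is independent of the tagged stream. Hence $\beta_0=_{\st}\alpha_0+W(G_0)+H_0$. Finally, $G_0=_{\st}\cG$, and given $G_0$ the variable $\alpha_0$ is uniform on $(0,G_0)$.
\end{proof}

We now turn to the function
\[
r(g)=\E[W(0)-W(g)],\qquad g\geq0,
\]
which is the mean waiting time saved by an inter-generation time of length $g$. Without background traffic, Lindley's recursion gives $r(g)=\E[\min(g,D)]$. The following lemma shows that this form persists under any background.

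\begin{lemma}\label{lem:T}
\begin{itemize}
\item[(i)] A.s., $W(g)$ is finite and non-increasing in $g$, and equals $W(\infty)$ for all large $g$.
\item[(ii)] $g+W(g)$ is stochastically non-decreasing in $g$.
\item[(iii)] There is a finite random variable $T\geq0$, which we take to be independent of everything else, such that $\Pr(W(g)=0)=c\,\Pr(T\leq g)$ for almost every $g\geq0$, and
\begin{equation}
r(g)=c\,\E[\min(g,T)]\quad(g\geq0),\qquad \E[r(G)]=h. \label{eq:r}
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Monotonicity holds because $N$ is non-decreasing. By the strong law of large numbers, $N(u)/u\to\rho$. Hence there is an a.s.\ finite $u_0$ such that $N(u)+X_{\bg}(-u,0]-u<0$ for all $u>u_0$. All suprema in \eqref{eq:W} may therefore be restricted to $u\leq u_0$. So they are finite, and they coincide when $g\geq u_0$.

(ii) Generate packet $-1$ at time $0$ and leave out all later tagged packets. The workload at time $t\geq0$ is then
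\[
Z(t)=\sup_{u\geq0}\{N(u-t)+X_{\bg}(t-u,t]-u\}.
\]
We have $Z(0)=W(0)$. Since the background is stationary and independent of $N$, we also have $Z(t)=_{\st}W(t)$ for each $t$. As in \eqref{eq:balance},
\begin{equation}
Z(t)=Z(0)+X_{\bg}(0,t]-\int_0^t\id{Z(u)>0}\,\dd u. \label{eq:Z}
\end{equation}
Thus $t+Z(t)$ is non-decreasing, which proves (ii).

(iii) By (i) and \eqref{eq:Z},
\[
Z(g)-W(g)=[W(0)-W(g)]-[Z(0)-Z(g)]\geq-g.
\]
By Lemma~\ref{lem:zero}, the left-hand side has mean zero. Taking expectations in \eqref{eq:Z}, we get
\begin{equation}
r(g)=\E[Z(0)-Z(g)]=\int_0^g\{\Pr(W(u)>0)-\rho_{\bg}\}\,\dd u. \label{eq:r-int}
\end{equation}
Next, apply \eqref{eq:balance} and Lemma~\ref{lem:zero} to the workload of the background alone at times $0$ and $1$. This gives $\Pr(W(\infty)>0)=\rho_{\bg}$. By (i), the integrand in \eqref{eq:r-int} is therefore non-increasing, takes values in $[0,c]$, and tends to zero. Outside a countable set it equals $c\,\Pr(T>u)$ for some finite $T\geq0$. This proves the formulas for $\Pr(W(g)=0)$ and $r(g)$.

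Finally, $W(0)-(W(G)+H)\geq-H$. By \eqref{eq:DV} and Lemma~\ref{lem:zero}, this difference has mean zero, which means that $\E[r(G)]=h$.
\end{proof}

Our bounds do not require the distribution of $T$. To show that they are sharp, however, we need to identify it for Poisson background traffic. In that case, put
\[
\phi(s)=s-\lambda_{\bg}+\lambda_{\bg}f^*_{H_{\bg}}(s),\qquad
H_\star=\inf\{t\geq0:H+X_{\bg}(0,t]\leq t\}.
\]
It is standard that $\phi$ is an increasing bijection of $(0,\infty)$, and that the busy period $H_\star$ satisfies $f^*_{H_\star}(\phi(s))=f_H^*(s)$ and $\E[H_\star]=h/c<\E[G]$ \cite{Takacs1962}. Let $D_\star$ be the stationary system delay of the GI/GI/1 queue with inter-arrival times $G$ and service times $H_\star$.

The next result is a version of the Hooke--Ott decomposition \cite{Hooke1972,Ott1984}. It also expresses the LST of the AoI without the inverse Laplace transform that appears in \cite[Th.~2]{IM}.

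\begin{corollary}\label{cor:poisson}
In the GI+M/GI+GI/1 model, $T=_{\st}D_\star$, and for $s>0$,
\begin{equation}
f_A^*(s)=\frac{\lambda c\,f_H^*(s)}{\phi(s)}\,
\E\bigl[(1-e^{-sG})\,e^{-\phi(s)(D_\star-G)^+}\bigr]. \label{eq:LST}
\end{equation}
\end{corollary}
\begin{proof}
Now $Z(\cdot)$ is an M/GI/1 workload process with an independent initial value. Hence $y(t)=\E[e^{-sZ(t)}]=\E[e^{-sW(t)}]$ is absolutely continuous and satisfies Tak\'acs' equation \cite{Takacs1962}
\[
y'(t)=\phi(s)y(t)-s\Pr(Z(t)=0)
\]
almost everywhere. As $y$ is bounded, Lemma~\ref{lem:T}(iii) gives
\begin{equation}
y(g)=cs\int_g^\infty e^{-\phi(s)(t-g)}\Pr(T\leq t)\,\dd t
=\frac{cs}{\phi(s)}\E\bigl[e^{-\phi(s)(T-g)^+}\bigr]. \label{eq:y}
\end{equation}
By \eqref{eq:DV} we have $y(0)=f_H^*(s)\E[y(G)]$ for all $s>0$. In view of \eqref{eq:y}, this says that
\begin{equation}
T=_{\st}H_\star+(T-G)^+. \label{eq:Lindley}
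\end{equation}
This is Lindley's equation for a stable queue, and its only finite solution in law is $D_\star$ \cite[Ch.~X]{Asmussen2003}. Inserting \eqref{eq:y} into \eqref{eq:A}, with $f(x)=e^{-sx}$, gives \eqref{eq:LST}.
\end{proof}

\section{Stochastic Orderings and Two-Sided Bounds on the AoI}\label{sec:bounds}

We state the results first and prove them in the two subsections that follow. The main result requires only Assumption~\ref{asm}.

\begin{theorem}\label{th:dist}
For every background stream that satisfies Assumption~\ref{asm}, the following hold.
\begin{itemize}
\item[(i)] $D^-+\tG\leq_{\st}A\leq_{\st}D+\tG$. In addition, $D+g_{\min}-\tG\leq_{\st}A$.
\item[(ii)] With the supremum taken over all Borel sets $S$,
\begin{equation}
\sup_S\bigl|\Pr(A\in S)-\Pr(D+\tG\in S)\bigr|\leq\gamma_G\,\rho. \label{eq:TV}
\end{equation}
\item[(iii)] If $\E[G^2]<\infty$, then
\begin{equation}
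\Delta:=\int_0^\infty\bigl\{\overline F_{D+\tG}(x)-\overline F_A(x)\bigr\}\,\dd x\leq s_G^2\,h. \label{eq:Delta}
\end{equation}
In particular, $\E[D]+\E[\tG]-s_G^2h\leq\E[A]\leq\E[D]+\E[\tG]$.
\end{itemize}
\end{theorem}

For example, suppose that the sensor uses $1\%$ of the capacity. Then $D+\tG$ gives every probability for the AoI to within $0.01$, however bursty the background is and however close the server is to saturation. By (i), $\Delta$ is the Wasserstein distance between $A$ and $D+\tG$, so (iii) also covers every Lipschitz penalty function of the AoI. The second lower bound in (i) coincides with the upper bound when $G$ is constant.

The closed-form bounds involve the constant
\begin{equation}
\kappa_G=\lambda\sup_{t\geq0:\,\overline F_G(t)>0}\frac{\E[((G-t)^+)^2]}{2\E[(G-t)^+]}, \label{eq:kappa}
\end{equation}
which does not depend on the time scale of $G$. Let $e(y)=\E[G-y\mid G>y]$. The ratio in \eqref{eq:kappa} is the average of $e(y)$ over $y>t$ with weight $\overline F_G(y)$, and at $t=0$ it equals $\E[\tG]$. This has two consequences.
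\begin{itemize}
\item[$\circ$] If $G$ is NBUE, i.e., $e(y)\leq\E[G]$ for all $y$, then $\kappa_G\leq1$.
\item[$\circ$] If $G$ has decreasing mean residual life (DMRL), i.e., $e$ is non-increasing, then $\kappa_G=(1+s_G^2)/2$. In particular, $\kappa_G=1/2$ for constant $G$.
\end{itemize}
We further define
\[
\bar\theta=\min\Bigl\{\kappa_G,\ \frac12+\frac{s_G^2}{2}\max\Bigl(1,\frac{p}{1-p}\Bigr)\Bigr\}.
\]

\begin{theorem}\label{th:mean}
Consider the GI+M/GI+GI/1 model with $\lambda_{\bg}\geq0$, and let $G$, $H$ and $H_{\bg}$ have finite second moments. Put
\begin{equation}
U=h+\frac{1+s_G^2}{2\lambda}
+\frac{\rho h(s_G^2+s_H^2)+\lambda_{\bg}\E[H_{\bg}^2]}{2(1-\rho-\rho_{\bg})}. \label{eq:U}
\end{equation}
Then
\[
U-\bar\theta h\leq\E[A]\leq U.
\]
Here $\bar\theta\leq1$ if $G$ is NBUE, and $\bar\theta\leq(1+s_G^2)/2$ if $G$ is DMRL or $p\leq1/2$.
\end{theorem}

\begin{remark}\label{rem:compare}
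The upper bound on $\E[A]$ given by \eqref{eq:IM-mean} equals
\[
U+\frac{p\,(1-s_G^2)}{2(1-p)}\,h.
\]
NBUE distributions have $s_G\leq1$, so $U$ is never larger. If $s_G<1$, the improvement is unbounded as $p\uparrow1$. The two-moment bound obtained from Daley's inequality in \cite{Inoue2019,IM} needs no NBUE assumption, and works out to $U+s_G^2h$. On the other hand, the lower bound in \eqref{eq:IM-mean} is better than $U-\bar\theta h$ for small $\lambda$, so one should use the larger of the two.
\end{remark}

Next, let the background consist of $K$ independent stationary streams of the same type as the tagged one. Stream $k$ has inter-arrival times $G^{(k)}$, service times $H^{(k)}$ with mean $h_k$, and load $\rho_k$. The tagged stream has index $0$. Put
\[
\varepsilon=1-\sum_{k=0}^K\rho_k,\qquad p_k=\frac{\rho_k}{\rho_k+\varepsilon},\qquad \sigma_k^2=1+s_{G^{(k)}}^2.
\]

\begin{theorem}\label{th:renewal}
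Suppose that $\varepsilon>0$ and that all $G^{(k)}$ and $H^{(k)}$ have finite second moments. Let $\mathcal K\subseteq\{1,\ldots,K\}$ be the set of background streams that are not Poisson, and put
\[
U_K=h+\frac{1+s_G^2}{2\lambda}+\frac1{2\varepsilon}\sum_{k=0}^K\rho_kh_k\bigl(s_{G^{(k)}}^2+s_{H^{(k)}}^2\bigr).
\]
Then
\[
U_K-\bar\theta h-\sum_{k\in\mathcal K}\Bigl(\kappa_{G^{(k)}}-\frac{\sigma_k^2}2\Bigr)h_k
\leq\E[A]\leq U_K+\sum_{k\in\mathcal K}\frac{p_k\sigma_k^2}{2}\,h_k.
\]
\end{theorem}

If all streams are NBUE, this interval has length at most $h+\sum_{k\in\mathcal K}h_k$ at every load. For periodic background streams with arbitrary periods and independent uniform phases, which is the case raised in \cite{IM}, the theorem reads
\[
U_K-\bar\theta h\leq\E[A]\leq U_K+\frac12\sum_{k=1}^Kp_kh_k.
\]

The following proposition, proved in the Appendix, states in what sense Theorems~\ref{th:dist} and \ref{th:mean} are sharp.

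\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] For each $\gamma\in(0,1)$ there is a sequence of systems with $\gamma_G=\gamma$ along which the ratio of the two sides of \eqref{eq:TV} tends to one.
\item[(ii)] Consider any sequence of systems in which $\lambda G$ has a fixed law with finite variance and $p\to1$. Then $\Delta/h\to s_G^2$.
\item[(iii)] In Theorem~\ref{th:mean}, fix the laws of $\lambda G$, $H$ and $H_{\bg}$. If $\lambda\to0$ with $\lambda_{\bg}$ fixed, then $U-\E[A]\to0$. If $\rho_{\bg}\to1$ and $p$ tends to a limit in $(0,1)$, then $U-\E[A]\to(1+s_G^2)h/2$.
\end{itemize}
\end{proposition}

By (iii), for every DMRL distribution each of the two bounds in Theorem~\ref{th:mean} is attained in a limit.

\subsection{Distributional Bounds for the AoI}

The background enters the error bounds only through $r$. The following lemma compares $r$ with the linear function $g\mapsto\rho g$, and so removes this dependence.

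\begin{lemma}\label{lem:cheb}
If $\varphi$ is non-decreasing and $\E[G|\varphi(G)|]<\infty$, then $\E[\varphi(G)r(G)]\leq\rho\,\E[\varphi(G)G]$.
\end{lemma}
\begin{proof}
By \eqref{eq:r}, $r(0)=0$, and $r(g)/g$ is bounded and non-increasing on $(0,\infty)$. Moreover, $\E[r(\cG)/\cG]=\lambda\E[r(G)]=\rho$. By Chebyshev's inequality for oppositely monotone functions of one random variable,
\[
\lambda\E[\varphi(G)r(G)]=\E\Bigl[\varphi(\cG)\frac{r(\cG)}{\cG}\Bigr]
\leq\rho\,\E[\varphi(\cG)]=\lambda\rho\,\E[\varphi(G)G].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:diff}
For every bounded Borel function $f$,
\begin{equation}
\E[f(D+\tG)]-\E[f(A)]
=\lambda\E\Bigl[\id{G>G'}\int_{W(G)}^{W(G')}\{f(w+H+G)-f(w+H+G')\}\,\dd w\Bigr]. \label{eq:diff}
\end{equation}
\end{lemma}
\begin{proof}
Put $\Phi(x)=\int_0^xf(H+y)\,\dd y$ and $\Psi(g,w)=\Phi(g+w)-\Phi(w)$. Since $|\Psi(g,w)|\leq g\sup|f|$, all expectations below are finite. By \eqref{eq:DV} and \eqref{eq:A},
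\[
\E[f(D+\tG)]-\E[f(A)]=\lambda\E[\Psi(G,W(G'))-\Psi(G,W(G))].
\]
The event $\{G=G'\}$ contributes nothing. On $\{G<G'\}$ we interchange $G$ and $G'$. The right-hand side becomes
\[
\lambda\E\bigl[\id{G>G'}\{\Psi(G,W(G'))-\Psi(G,W(G))-\Psi(G',W(G'))+\Psi(G',W(G))\}\bigr].
\]
The expression in braces equals
\[
[\Phi(G+W(G'))-\Phi(G+W(G))]-[\Phi(G'+W(G'))-\Phi(G'+W(G))],
\]
which is the integral in \eqref{eq:diff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dist}]
By Lemma~\ref{lem:T}(i), we have $W(G)\leq W(G')$ on $\{G>G'\}$.

(i) The right-hand side of \eqref{eq:diff} is non-negative for non-decreasing $f$, which proves the upper bound. The first lower bound follows from \eqref{eq:A} and $W(G)\geq W(\infty)$. For the second, Lemma~\ref{lem:T}(i)--(ii) shows that for fixed $g\geq g_{\min}$,
\[
W(g)\geq_{\st}W(g_{\min})+g_{\min}-g\geq W(G')+g_{\min}-g.
\]
Let $f$ be bounded and non-decreasing on $\mathbb R$. Conditioning on $G$ and $H$ in \eqref{eq:A}, we obtain
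\[
\E[f(A)]\geq\lambda\E\Bigl[\int_0^Gf\bigl(W(G')+H+g_{\min}-(G-u)\bigr)\dd u\Bigr]
=\E[f(D+g_{\min}-\tG)].
\]

(ii) Let $f$ be the indicator of $S$, and put $\varphi(g)=\Pr(G<g)-\Pr(G>g)$. The integrand in \eqref{eq:diff} lies in $[-1,1]$. Hence the absolute value of \eqref{eq:diff} is at most
\[
\lambda\E[\id{G>G'}(W(G')-W(G))]=\lambda\E[\id{G>G'}(r(G)-r(G'))]=\lambda\E[\varphi(G)r(G)].
\]
By Lemma~\ref{lem:cheb}, this is at most $\lambda\rho\,\E[\varphi(G)G]=\lambda\rho\,\E[(G-G')^+]=\gamma_G\rho$.

(iii) Take for $f$ in \eqref{eq:diff} the indicator of $(x,\infty)$, and integrate over $x\geq0$. By Tonelli's theorem and \eqref{eq:r},
\begin{equation}
\Delta=\lambda\E[\id{G>G'}(G-G')(r(G)-r(G'))]=\lambda\Cov[G,r(G)]=\lambda\E[Gr(G)]-h. \label{eq:Delta-exact}
\end{equation}
Lemma~\ref{lem:cheb} with $\varphi(g)=g$ now gives $\Delta\leq\lambda\rho\,\E[G^2]-h=s_G^2h$.
\end{proof}

\subsection{Closed-Form Bounds for the Mean AoI}

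Bounding $\E[D]$ and $\Delta$ separately would lose too much. We instead express both through $T$, after which the unknown terms combine into a single square.

Assume that $\E[G^2]<\infty$, and define
\[
Y=\lambda G,\qquad B=\lambda\min(G,T),\qquad I=Y-B=\lambda(G-T)^+.
\]
Then $\E[Y]=1$ and $\E[Y^2]=\sigma^2$, while \eqref{eq:r} gives $\E[B]=p$ and $\E[I]=1-p$. Put
\begin{equation}
m=\frac{\E[I^2]}{2(1-p)},\qquad
\theta=\frac{\E[(B-pY)^2]}{2p(1-p)}=\frac{\E[B^2]}{2p}+m-\frac{\sigma^2}{2}. \label{eq:theta}
\end{equation}
The two expressions for $\theta$ agree because $B-pY=(1-p)B-pI$ and
\[
\frac{((1-p)B-pI)^2}{p(1-p)}=\frac{B^2}{p}+\frac{I^2}{1-p}-(B+I)^2.
\]

\begin{lemma}\label{lem:theta}
We have $(1-p)\sigma^2/2\leq m\leq\kappa_G$ and $0\leq\theta\leq\bar\theta$.
\end{lemma}
\begin{proof}
Since $c/\lambda=h/p$, it follows from \eqref{eq:r} that
\begin{equation}
\E[r(\cG)]=\lambda\E[Gr(G)]=\frac hp\,\E[YB]. \label{eq:r-check}
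\end{equation}
By \eqref{eq:Delta-exact}, the inequalities $0\leq\Delta\leq s_G^2h$ therefore read
\begin{equation}
p\leq\E[YB]\leq p\sigma^2. \label{eq:YB}
\end{equation}
Hence $\E[YI]\geq(1-p)\sigma^2$, and the Cauchy--Schwarz inequality gives $\E[I^2]\geq(1-p)^2\sigma^2$. This is Daley's inequality \cite{Daley1977}, and it is the lower bound on $m$. Conditioning on $T$ and using \eqref{eq:kappa} gives $\E[I^2]\leq2\kappa_G\E[I]$, which is the upper bound on $m$.

The first expression for $\theta$ in \eqref{eq:theta} is non-negative. Since $\E[B^2]\leq\E[YB]\leq p\sigma^2$, the second shows that $\theta\leq m\leq\kappa_G$. Finally,
\[
\E[(B-pY)^2]\leq(1-2p)\E[YB]+p^2\sigma^2.
\]
By \eqref{eq:YB}, the right-hand side is at most $p(1-p)\sigma^2$ if $p\leq1/2$, and at most $p(1-p)+p^2s_G^2$ if $p>1/2$. Dividing by $2p(1-p)$ gives the second term in the definition of $\bar\theta$.
\end{proof}

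In the setting of Theorem~\ref{th:renewal}, any stream $k$ can be regarded as the tagged one, because the other streams together satisfy Assumption~\ref{asm}. The corresponding value of $p$ is $p_k$. Let $m_k$ be the corresponding value of $m$, and put
\[
\delta_k=h_k\Bigl(\frac{\sigma_k^2}{2}-m_k\Bigr).
\]

\begin{lemma}\label{lem:identity}
In the setting of Theorem~\ref{th:renewal},
\begin{equation}
\E[A]=U_K+\sum_{k=1}^K\delta_k-h\,\frac{\E[(B-pY)^2]}{2p(1-p)}. \label{eq:identity}
\end{equation}
\end{lemma}
\begin{proof}
Split the unit service rate into rates $c_k>\rho_k$. By Loynes' formula, $V(0)$ is at most the sum of the workloads obtained when each stream $k$ is served alone at rate $c_k$. These are stable GI/GI/1 queues whose service times have finite second moments, so their workloads have finite means \cite[Ch.~X]{Asmussen2003}. Thus $\E[V]<\infty$, and \eqref{eq:DV} gives
\begin{equation}
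\E[W(0)]=\E[V]+\E[r(\tG)]<\infty, \label{eq:W0}
\end{equation}
where
\begin{equation}
\E[r(\tG)]=c\lambda\E\Bigl[\int_0^G\min(u,T)\,\dd u\Bigr]=\frac h{2p}\E[Y^2-I^2]. \label{eq:r-tilde}
\end{equation}

By \eqref{eq:A}, we have $\E[A]=h+\E[\tG]+\E[W(0)]-\E[r(\cG)]$. We insert \eqref{eq:r-check}, \eqref{eq:W0} and \eqref{eq:r-tilde}, and use $Y^2-I^2=2YB-B^2$. This yields
\begin{equation}
\E[A]=h+\E[\tG]+\E[V]-\frac h{2p}\E[B^2]. \label{eq:A-V}
\end{equation}

It remains to find $\E[V]$. By \eqref{eq:r}, the mean waiting time of a tagged packet is $\E[W(0)]-h$. By \eqref{eq:W0} and \eqref{eq:r-tilde}, this equals $\E[V]-h+h(\sigma^2-2(1-p)m)/(2p)$. The same holds for each stream. As $(1-p_k)/p_k=\varepsilon/\rho_k$, the mean waiting time of stream $k$ is
\begin{equation}
w_k=\E[V]+\frac{h_k}{2}\bigl(s_{G^{(k)}}^2-1\bigr)+\frac{\varepsilon}{\rho_k}\,\delta_k. \label{eq:wk}
\end{equation}
A packet with waiting time $w$ and service time $x$ adds $wx+x^2/2$ to the area under the workload process, and its service time is independent of its waiting time. Campbell's formula \cite[Ch.~1]{BB2003} therefore gives Brumelle's identity \cite{Brumelle1971},
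\[
\E[V]=\sum_{k=0}^K\rho_k\Bigl\{w_k+\frac{h_k}2\bigl(1+s_{H^{(k)}}^2\bigr)\Bigr\}.
\]
Substituting \eqref{eq:wk} and solving for $\E[V]$, we find
\[
\E[V]=\frac1{2\varepsilon}\sum_{k=0}^K\rho_kh_k\bigl(s_{G^{(k)}}^2+s_{H^{(k)}}^2\bigr)+\sum_{k=0}^K\delta_k.
\]
Insert this into \eqref{eq:A-V}. By \eqref{eq:theta}, $\delta_0-h\E[B^2]/(2p)=-\theta h$, and \eqref{eq:identity} follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:mean} and \ref{th:renewal}]
Lemma~\ref{lem:theta}, applied to stream $k$, gives
\[
-\Bigl(\kappa_{G^{(k)}}-\frac{\sigma_k^2}2\Bigr)h_k\leq\delta_k\leq\frac{p_k\sigma_k^2}{2}\,h_k.
\]
If stream $k$ is Poisson, the ratio in \eqref{eq:kappa} equals $\E[G^{(k)}]$ for every $t$. Then $m_k=1=\sigma_k^2/2$, and so $\delta_k=0$. Theorem~\ref{th:renewal} now follows from \eqref{eq:identity} and $0\leq\theta\leq\bar\theta$.

With a single Poisson background stream, or with none, we have $U_K=U$ and hence
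\begin{equation}
\E[A]=U-\theta h. \label{eq:A-U}
\end{equation}
This proves Theorem~\ref{th:mean}.
\end{proof}

\section{Choice of the Generation Rate}\label{sec:rate}

In this section we work in the setting of Theorem~\ref{th:mean} with $\rho_{\bg}>0$. The law of $Y=\lambda G$ is fixed, and $\lambda$ ranges over $(0,c/h)$. We write $\E_\lambda[A]$ and $U(\lambda)$ to show the dependence on $\lambda$. Define
\begin{equation}
\omega=\sqrt{c\,(s_G^2+s_H^2)+\lambda_{\bg}\E[H_{\bg}^2]/h},\qquad
\lambda^\circ=\frac{c\,\sigma}{h(\sigma+\omega)}. \label{eq:rate}
\end{equation}
Substitution in \eqref{eq:U} gives
\[
U(\lambda^\circ)=h+\frac{\lambda_{\bg}\E[H_{\bg}^2]+h\sigma(\sigma+2\omega)}{2c}.
\]
The rate $\lambda^\star$ proposed in \cite{IM} minimizes the upper bound on $\E[A]$ given by \eqref{eq:IM-mean}. It is obtained from \eqref{eq:rate} by replacing $s_G^2$ by $1$ in the definition of $\omega$.

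\begin{theorem}\label{th:rate}
In the GI+M/GI+GI/1 model with finite second moments and $\rho_{\bg}>0$, the following hold.
\begin{itemize}
\item[(i)] $U(\lambda^\circ)-\kappa_Gh\leq\inf_\lambda\E_\lambda[A]\leq\E_{\lambda^\circ}[A]\leq U(\lambda^\circ)$. Thus $\lambda^\circ$ is optimal to within $h$ if $G$ is NBUE, and to within $h/2$ if $G$ is constant.
\item[(ii)] Every $\lambda$ with $\E_\lambda[A]\leq\E_{\lambda^\circ}[A]$ satisfies $|\lambda/\lambda^\circ-1|\leq\sqrt{1-\rho_{\bg}}$.
\item[(iii)] Let $\rho_{\bg}\uparrow1$ with the laws of $Y$, $H$ and $H_{\bg}$ fixed. Then each of $\inf_\lambda\E_\lambda[A]$, $\E_{\lambda^\circ}[A]$ and $\E_{\lambda^\star}[A]$ equals
\[
U(\lambda^\circ)-\frac{1+s_G^2}{2}\,h+o(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
In terms of $p=\lambda h/c$, formula \eqref{eq:U} reads
\[
U(\lambda)=h-\frac h2(s_G^2+s_H^2)+\frac h{2c}\Bigl(\frac{\sigma^2}p+\frac{\omega^2}{1-p}\Bigr).
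\]
With $p^\circ=\sigma/(\sigma+\omega)$, it follows that
\begin{equation}
U(\lambda)-U(\lambda^\circ)=\frac{h(\sigma+\omega)^2}{2c}\cdot\frac{(p-p^\circ)^2}{p(1-p)}. \label{eq:U-diff}
\end{equation}
So $\lambda^\circ$ minimizes $U$, and (i) follows from Theorem~\ref{th:mean}.

If $\E_\lambda[A]\leq\E_{\lambda^\circ}[A]$, then \eqref{eq:A-U} gives $U(\lambda)-U(\lambda^\circ)\leq\theta h$, with $\theta$ evaluated at $\lambda$. By \eqref{eq:theta}, \eqref{eq:U-diff} and $|B-pY|\leq Y$,
\[
(\sigma+\omega)^2(p-p^\circ)^2\leq c\,\E[(B-pY)^2]\leq c\,\sigma^2.
\]
Hence $|p-p^\circ|\leq\sqrt c\,p^\circ$, which is (ii).

For (iii), note that $\omega$ has a finite positive limit as $c\downarrow0$. So $p^\circ$ has a limit in $(0,1)$, and Proposition~\ref{prop:sharp}(iii) gives the claim for $\lambda^\circ$. For each $c$, choose $\lambda$ such that $\E_\lambda[A]$ is at most $\E_{\lambda^\circ}[A]$ and is within $ch$ of the infimum. By (ii), the corresponding $p$ has the same limit as $p^\circ$. Proposition~\ref{prop:sharp}(iii) then gives
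\[
\E_\lambda[A]=U(\lambda)-\sigma^2h/2+o(1)\geq U(\lambda^\circ)-\sigma^2h/2+o(1),
\]
which proves the claim for the infimum. Finally, passing from $\lambda^\circ$ to $\lambda^\star$ changes $\omega^2$ by $c(1-s_G^2)$, and so changes $p$ by $O(c)$. By \eqref{eq:U-diff}, $U(\lambda^\star)-U(\lambda^\circ)=O(c)$. One more application of Proposition~\ref{prop:sharp}(iii) completes the proof.
\end{proof}

Part (iii) explains the near-optimality of $\lambda^\star$ observed in \cite{IM}, where $\rho_{\bg}\geq0.8$. The minimal mean AoI grows like $1/(1-\rho_{\bg})$, while the loss from using either explicit rate tends to zero.

\section{Numerical comparison}\label{sec:num}

We evaluate the bounds in examples for which \cite[Table~I]{IM} reports the exact mean AoI. In these examples, the service times of both streams have mean one and coefficient of variation $s_H$. The inter-generation times have $s_G=0.3$ and follow a mixture of two Erlang distributions with consecutive shapes and a common rate. Such a mixture has a log-concave density and is therefore DMRL, so $\bar\theta=0.545$.

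In Table~\ref{tab}, the exact values and the optimal rates $\lambda_{\mathrm{opt}}$ are quoted from \cite{IM}. The other entries are evaluations of closed-form expressions. The interval \eqref{eq:IM-mean} has a length between $2.6$ and $9.5$, whereas that of Theorem~\ref{th:mean} has length $0.545$ in every row. To three decimals, $\lambda^\circ$ differs from $\lambda_{\mathrm{opt}}$ by at most $0.001$.

\begin{table}[ht]
\centering
\caption{Bounds on $\E[A]$ at $\lambda=\lambda^\star$, and generation rates.}\label{tab}
\begin{tabular}{cc||ccccc||ccc}
 & & Lower & Lower & Exact & Upper & Upper & & & \\
$s_H$ & $\lambda_{\bg}$ & \eqref{eq:IM-mean} & Th.~\ref{th:mean} & \cite{IM} & Th.~\ref{th:mean} & \eqref{eq:IM-mean} & $\lambda^\star$ & $\lambda^\circ$ & $\lambda_{\mathrm{opt}}$\\ \hline
0 & 0.8 & 8.335 & 9.925 & 10.137 & 10.470 & 10.945 & 0.102 & 0.107 & 0.108\\
0 & 0.9 & 16.170 & 20.370 & 20.522 & 20.915 & 21.390 & 0.051 & 0.052 & 0.052\\
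0.5 & 0.8 & 9.143 & 11.091 & 11.282 & 11.636 & 12.061 & 0.097 & 0.101 & 0.101\\
0.5 & 0.9 & 17.911 & 22.778 & 22.915 & 23.323 & 23.748 & 0.048 & 0.049 & 0.049\\
1.0 & 0.8 & 11.416 & 14.227 & 14.381 & 14.772 & 15.107 & 0.085 & 0.087 & 0.088\\
1.0 & 0.9 & 22.832 & 29.334 & 29.447 & 29.879 & 30.215 & 0.042 & 0.043 & 0.043\\
1.5 & 0.8 & 14.930 & 18.827 & 18.964 & 19.372 & 19.636 & 0.073 & 0.075 & 0.075\\
1.5 & 0.9 & 30.486 & 39.088 & 39.188 & 39.633 & 39.897 & 0.037 & 0.037 & 0.037
\end{tabular}
\end{table}

\section{Discussion and concluding remarks}\label{sec:conc}

Under Assumption~\ref{asm}, the AoI of a renewal stream in a shared FCFS queue is distributed as $D+\tG$, up to an error that is controlled by the tagged stream alone (Theorem~\ref{th:dist}). A measured or computed delay distribution therefore gives the AoI distribution with a guaranteed accuracy, without a model of the background. For Poisson and renewal backgrounds with finite second moments, the delay can be eliminated from the bounds on the mean (Theorems~\ref{th:mean} and \ref{th:renewal}). In the Poisson case, this gives a performance guarantee for an explicit generation rate (Theorem~\ref{th:rate}).

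Several questions remain. The estimate \eqref{eq:TV} is an absolute one, and does not control the relative error of very small violation probabilities. We do not claim that the background terms in Theorem~\ref{th:renewal} are optimal, and their sum can be large when many streams share a nearly saturated server. Finally, our proofs use the independence of the inter-generation times. Sources whose inter-generation times are correlated, or that react to congestion, would need a different argument.

\appendix[Proof of Proposition~\ref{prop:sharp}]

(i) Take no background traffic, $H\equiv h$, and $\Pr(G=0)=\gamma=1-\Pr(G=1)$. Then $\lambda=1/(1-\gamma)$ and $\gamma_G=\gamma$, and \eqref{eq:r} gives $r(1)=\rho$. Applying \eqref{eq:diff} to the indicator of $(1,\infty)$, we get
\[
\overline F_{D+\tG}(1)-\overline F_A(1)
=\gamma\,\E\Bigl[\int_{W(1)}^{W(0)}\id{w+h\leq1}\,\dd w\Bigr]
\geq\gamma\rho-\gamma\,\E[(W(0)+h-1)^+].
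\]
The process $N(u)/h$ does not depend on $h$. Hence $W(0)/h=\sup_{u\geq0}\{N(u)/h-u/h\}$ does not increase as $h\downarrow0$. It has a finite mean, because $W(0)$ is the delay in a stable GI/GI/1 queue with bounded service times. By dominated convergence,
\[
\E[(W(0)+h-1)^+]=h\,\E[(W(0)/h+1-1/h)^+]=o(h).
\]
Since $\rho=h/(1-\gamma)$, the claim follows on letting $h\downarrow0$.

(ii) By \eqref{eq:Delta-exact} and \eqref{eq:r-check}, $\Delta/h=(\sigma^2-\E[YI])/p-1$. As $0\leq I\leq Y$ and $\E[I]=1-p$, we have for every $M>0$,
\[
0\leq\E[YI]\leq M(1-p)+\E[Y^2\id{Y>M}].
\]
Letting $p\to1$ and then $M\to\infty$ shows that $\E[YI]\to0$. Hence $\Delta/h\to\sigma^2-1=s_G^2$.

(iii) By \eqref{eq:A-U}, it suffices to find the limit of $\theta$.

First let $\lambda\to0$. Fix a stable rate $\lambda_0$, and let $T_0$ be the corresponding variable $T$. Its mean is finite, since $c\,\E[T_0]=\lim_{g\to\infty}r(g)\leq\E[W(0)]<\infty$ at that rate. The delay in a GI/GI/1 queue is non-increasing in the inter-arrival times, so Corollary~\ref{cor:poisson} gives $T\leq_{\st}T_0$ for $\lambda\leq\lambda_0$. Hence
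\[
\E[B^2]/\lambda\leq\E[T_0\min(Y,\lambda T_0)]\to0
\]
by dominated convergence, with dominating variable $T_0Y$. As $p=\lambda h/c$ and $(B-pY)^2\leq B^2+p^2Y^2$, it follows that $\theta\to0$.

Next let $\rho_{\bg}\to1$ and $p\to p_\infty\in(0,1)$, so that $\lambda=pc/h\to0$. The busy period $H_\star$ is stochastically smaller than its counterpart for $\rho_{\bg}=1$. The latter is a.s.\ finite, because the mean-zero L\'evy process $X_{\bg}(0,t]-t$ is unbounded below. Thus $\lambda H_\star\to0$ in probability.

Pass to a subsequence along which $\lambda T$ converges in distribution on the compact space $[0,\infty]$, and call the limit $\tau$. Multiplying \eqref{eq:Lindley} by $\lambda$ and taking limits gives $\tau=_{\st}(\tau-Y)^+$, with $\tau$ and $Y$ independent. Since $(\tau-Y)^+\leq\tau$, the two variables are a.s.\ equal. As $\Pr(Y>0)>0$, this forces $\tau\in\{0,\infty\}$ a.s.

By dominated convergence, the functions
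\[
t\mapsto\E[\min(Y,t)]\quad\text{and}\quad(t,p)\mapsto\E[(\min(Y,t)-pY)^2]
\]
are continuous on $[0,\infty]$ and on $[0,\infty]\times[0,1]$, respectively. The first, together with $\E[B]=p$, shows that $\Pr(\tau=\infty)=p_\infty$. The second then shows that
\[
\E[(B-pY)^2]\to p_\infty(1-p_\infty)^2\sigma^2+(1-p_\infty)p_\infty^2\sigma^2=p_\infty(1-p_\infty)\sigma^2.
\]
This limit does not depend on the subsequence, so $\theta\to\sigma^2/2$. \qed

\end{document}
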